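# The Cost of Semiring Height in Weighted Recursive State Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** The general algorithms for recursive state machines (RSMs) over idempotent semirings of height $H$ have cost linear in $H$. We ask which machines need this factor. We fix an RSM and a start entry, let every transition carry its own input weight, and treat the semiring, which need not be commutative, as a black box. We show that the number of semiring operations needed to compute configuration distances is then

$$O(1),\qquad \Theta(\log H),\qquad \Theta\!\left(\frac{\log^2 H}{\log\log H}\right),\qquad\text{or}\qquad \Theta(H).$$

The case depends only on the recursion structure of the machine and can be determined in polynomial time. The third rate is that of a single recursive call inside a loop. In the first three cases our algorithm is polynomial in the size of the machine and in $\log H$. The lower bounds are unconditional and hold for adaptive and randomized algorithms. If the Kleene star is also a unit-cost operation, the possible rates are $O(1)$, $\Theta(\log H)$ and $\Theta(H)$.

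## 1 Introduction

**Weighted recursive state machines.** An RSM [1] describes a program as a collection of modules that call each other through boxes. Many interprocedural analyses label the transitions with elements of an idempotent semiring, multiply the labels along each computation, and add the results over all computations that reach a given configuration [20]. This sum is the *configuration distance*. Chatterjee, Kragl, Mishra and Pavlogiannis [5] compute an automaton that represents all such distances with

$$O\big(H\cdot(|\mathcal R|\cdot\theta_e+|\mathit{Call}|\cdot\theta_e\cdot\theta_x)\big)$$

operations. Here $|\mathcal R|$ is the size of the machine, $|\mathit{Call}|$ is its number of call nodes, $\theta_e$ and $\theta_x$ bound the entries and exits of a module, and $H$ is the height of the semiring.

**The height factor.** The bound of [5] uses the modular structure of the machine to reduce every factor except $H$. Yet $H$ can be the largest factor, since it may be exponential in the number of bits of a weight. For a loop, repeated squaring replaces $H$ by $\log H$. Recursion multiplies a summary on both sides, and without commutativity there is in general nothing to square.

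**Problem considered.** We ask, for each individual RSM, how the number of necessary semiring operations grows with $H$. The machine and a start entry are fixed. The input is a semiring and one weight per transition. As in [5, 20], an algorithm can add, multiply and compare semiring elements, and has no other access to them.

**Previous results.** The saturation algorithms of [5, 20] give $O(H)$ for every fixed machine. Over commutative semirings, Newton's method needs only a number of star operations independent of $H$ [8, 13]. For noncommutative semirings, the accelerations that we know of for general recursion require further operations or identities [18, 21]. We know of no earlier classification of machines by their dependence on $H$.

| Type | Typical procedure | With $\oplus,\otimes,=$ | With star as well |
|---|---|---|---|
| 1 | no loop, no recursion | $O(1)$ | $O(1)$ |
| 2 | loops, no recursion | $\Theta(\log H)$ | $O(1)$ |
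| 2 | one recursive call site, outside loops | $\Theta(\log H)$ | $\Theta(\log H)$ |
| 3 | one recursive call site, inside a loop | $\Theta(\log^2H/\log\log H)$ | $\Theta(\log H)$ |
| 4 | two recursive call sites | $\Theta(H)$ | $\Theta(H)$ |

*Table 1. Black-box semiring operations for a fixed RSM with independent weights (Theorems 2 and 3). The bound of [5, 20] is $O(H)$ in every row.*

**Our contributions.** Table 1 summarizes the results.

1. *Algorithm.* We define *periodic* RSMs. They include all machines in which each module has at most one recursive box, with any number of entries and exits. We compute their configuration automata with $\mathrm{poly}(|\mathcal R|)\cdot\log^2H/\log\log H$ operations (Theorem 1). For these machines the dependence on $H$ improves exponentially on [5, 20].
2. *Classification.* Every RSM has one of four types, and we prove a tight bound for every machine of each type (Theorem 2). In particular, the rate $\log^2H/\log\log H$ is exact, and every non-periodic machine needs $\Omega(H)$ operations.
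3. *Kleene star.* We give the corresponding classification when loops can be summarized at unit cost (Theorem 3). The linear lower bound persists.

**Technical contribution.** The upper bounds for types 1 and 2 use classical doubling. The main work lies in the other two types.

- A periodic recursion behaves like a counter. We evaluate it by cyclic reduction, a method from numerical analysis and queueing theory [3, 4, 16]. A direct transfer takes $\log H$ rounds of $\log H$ operations each. We show that one sequence of squarings can serve $\log\log H$ rounds at once.
- No further sharing is possible. We give words at about $\log H/\log\log H$ scales, such that each scale needs $\Omega(\log H)$ intermediate values of its own.
- For non-periodic recursion we hide an $n$-bit string in a semiring of height $O(n)$. Any correct algorithm must, in effect, find it.

The proofs are in Appendices A–D.

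## 2 Preliminaries

**Semirings.** A *semiring* $\langle D,\oplus,\otimes,\bar0,\bar1\rangle$ is always idempotent and of finite height. We write $xy$ for $x\otimes y$, and $x\le y$ if $x\oplus y=y$. This is the reverse of the order in [5]. The *height* is the largest $H$ for which there is a chain $x_0<\dots<x_H$. Every infinite sum equals a finite subsum, and $\otimes$ distributes over such sums. We put $x^*=\bigoplus_{i\ge0}x^i$, which equals $(\bar1\oplus x)^H$. The $q\times q$ matrices over $D$ form a semiring of height at most $q^2H$. Logarithms are binary.

If the letters of an alphabet are given semiring values, the *value* $[L]$ of a language $L$ is the sum, over its words, of the product of their letters.

**Recursive state machines.** An RSM $\mathcal R$ has $f$ modules. A module has internal, entry and exit nodes, and boxes that each name a module. A box $b$ contributes a call node $\langle b,e\rangle$ for each entry $e$, and a return node $\langle b,x\rangle$ for each exit $x$, of the module it names. Transitions stay within a module. They lead from internal, entry or return nodes to internal, exit or call nodes.

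The size $|\mathcal R|$ is the larger of the numbers of nodes and transitions. The parameters $\theta_e,\theta_x,\nu\ge1$ bound the numbers of entries, exits and nodes of a module.

**Configurations and computations.** A configuration $\langle u,S\rangle$ consists of a node and a stack of boxes, written top first. There are three kinds of *moves*.

- A transition $(u,u')$ leads from $\langle u,S\rangle$ to $\langle u',S\rangle$ and carries a weight.
- The call move $\langle b,e\rangle$ leads from $\langle\langle b,e\rangle,S\rangle$ to $\langle e,bS\rangle$ and has weight $\bar1$.
- The return move $\langle b,x\rangle$ leads from $\langle x,bS\rangle$ to $\langle\langle b,x\rangle,S\rangle$ and has weight $\bar1$.

We write $c\xrightarrow{v}c'$ if the word $v$ of moves leads from $c$ to $c'$. The distance $d(c,c')$ is the value of the set of all such *computations*. A computation from $\langle e,\varepsilon\rangle$ to $\langle u,\varepsilon\rangle$ is *same-context*, and we write $d(e,u)$ for the corresponding distance.

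**The distance problem.** Every RSM comes with a start entry $e_0$, and $c_0=\langle e_0,\varepsilon\rangle$. A node is *reachable* if it occurs in a computation from $c_0$, regardless of weights. The task is to compute $d(e,u)$ for every reachable entry $e$ and every node $u$ of its module. These values are the weights of a configuration automaton as in [5], because

$$d(c_0,\langle u,b_1\dots b_r\rangle)=\bigoplus_{e_1,\dots,e_r} d(e_0,\langle b_r,e_r\rangle)\,d(e_r,\langle b_{r-1},e_{r-1}\rangle)\cdots d(e_1,u).\tag{1}$$

**Cost model.** An algorithm starts with $\bar0$, $\bar1$ and the weights in registers, and must leave its output in registers. Each application of $\oplus$, $\otimes$ or an equality test to registers is one *operation*. The algorithm may depend on $\mathcal R$ and $H$, but sees the semiring only through the tests. Let $T_{\mathcal R}(H)$ be the least worst-case number of operations for the distance problem over all semirings of height at most $H$ and all weights.

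Our algorithms are deterministic. Our lower bounds also apply to randomized algorithms that succeed with probability at least $1/2$. They are proved for one fixed distance $d(c_0,c)$, so by (1) they apply to $T_{\mathcal R}$.

*Remark 1 (Conventions).* In [5], call and return moves are merged with adjacent transitions, which leaves the distances unchanged. Also, transitions into exits are there normalized to weight $\bar1$, which can be arranged by subdividing them. We classify the machine before this normalization. Our lower bounds need all weights to be independent inputs. Our upper bounds also hold when some weights are fixed or equal.

**The nesting graph.** A *pair* $X=(e,x)$ consists of a reachable entry and an exit that are joined by a same-context computation. We call these the computations *of* $X$. Such a computation consists of transitions taken with empty stack and of *top-level calls*. A top-level call enters some box $b$ at an entry $e'$ and leaves it at an exit $x'$. We say that it has box $b$ and pair $(e',x')$.

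The *nesting graph* has the pairs as vertices. It has an edge $X\xrightarrow{b}X'$ if some computation of $X$ has a top-level call with box $b$ and pair $X'$. A strongly connected component $\mathcal K$ is *recursive* if it contains an edge. A recursive component is

- *periodic* if any two closed walks in it with the same start and the same length carry the same sequence of boxes;
- *linear* if no computation of a pair in $\mathcal K$ has two top-level calls with pairs in $\mathcal K$.

The RSM is *periodic* if all its recursive components are.

**Types.** An RSM has

- *type 1* if only finitely many same-context computations start at reachable entries (then it has no recursive component);
- *type 2* if it is not of type 1, and all its recursive components are periodic and linear;
- *type 3* if it is periodic and has a nonlinear recursive component;
- *type 4* if it is not periodic.

**Proposition 1.** *A recursive component $\mathcal K$ is periodic if and only if there are $p\le|\mathcal K|$, a phase map $\mathcal K\to\mathbb Z_p$, and boxes $b_j$ for $j\in\mathbb Z_p$, such that every edge of $\mathcal K$ leaving phase $j$ has label $b_j$ and enters phase $j+1$. The type of an RSM is computable in polynomial time.*

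*Example 1.* Consider one module with one entry and one exit, and write $X$ for its summary.

- A list traversal, $X=w_1\oplus w_2Xw_3$, has type 2.
- A depth-first search that loops over the children of a vertex, $X=w_1(w_2Xw_3)^*w_4$, has type 3.
- A binary search, $X=w_1\oplus w_2Xw_3\oplus w_4Xw_5$, has type 4. So does a binary tree traversal, $X=w_1\oplus w_2Xw_3Xw_4$.

An RSM is periodic whenever each module has at most one box that lies on a cycle of the call graph. This condition is not necessary, since entries and exits can force several such boxes to be used in rotation.

## 3 Algorithm for Periodic RSMs

Section 3.1 shows how to evaluate the language of well-bracketed words. Section 3.2 reduces periodic RSMs to that problem.

### 3.1 Summing over Dyck Words

A word of length $n$ over $\{a,\bar a\}$ has positions $0,\dots,n$. The *level* of a position is the number of letters $a$ minus the number of letters $\bar a$ before it. The *displacement* of the word is its final level, and its *depth* is its largest level. The language $\mathsf{Dyck}$ consists of the words with displacement $0$ and no negative level.

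Plain iteration can make $H$ strict improvements while doubling the length of the words each time. Words of quadratic length nevertheless suffice.

**Lemma 1 (Short words).** *If $L\subseteq\mathsf{Dyck}$ contains all Dyck words of length less than $(H+1)^2$, then $[L]=[\mathsf{Dyck}]$ in every semiring of height at most $H$.*

**Intuitive description.** We observe a word only at the positions whose level is a multiple of $s$. An *$s$-step* is a nonempty word whose displacement is a multiple of $s$ and none of whose intermediate levels is. It is an *ascent* or a *descent* if its displacement is $s$ or $-s$. Otherwise it is a *hill* or a *valley*, according to the sign of its intermediate levels.

The variables $U,V,P,Q$ cover these four kinds of steps, in this order. Each round passes from $s$ to $rs$. Ordinary cyclic reduction has $r=2$ and computes one star per round. We take $r\approx\log H$ and compute one auxiliary value $Z$, which is valid at all $r-1$ intermediate multiples of $s$. It costs $O(r+\log H)$ operations, asymptotically no more than a single star.

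**Technical description.** The algorithm has an integer parameter $\ell\ge2$.

```
Algorithm 1: DyckSum(ℓ)

r := ℓ;   U := a;   V := ā;   P := 0;   Q := 0
repeat ⌈ℓ / log r⌉ times                          // one round
    Z := 1
    repeat r + ℓ times
        Z := Z (1 ⊕ P ⊕ Q ⊕ U Z V) Z
    assign simultaneously
        U := (U Z)^(r−1) U
        V := V (Z V)^(r−1)
        P := P ⊕ U Z V
        Q := Q ⊕ ⨁_{m=1..r−1} (V Z)^m (Z U)^m
return (1 ⊕ P)^(2^ℓ)                              // ℓ squarings
```

**Correctness.** A *circuit* is a straight-line program that starts from the letters, $\emptyset$ and $\{\varepsilon\}$ and uses binary union and concatenation. Its inputs and instructions are its *gates*. Running a circuit in a semiring yields the value of its language. Algorithm 1 makes no tests, so it is a circuit. Let $L_\ell$ be its language.

**Lemma 2 (Completeness).** *$L_\ell$ contains every Dyck word of length less than $2^\ell$.*

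The words of $Z$ can fall below their starting level. Soundness rests on the fact that they fall by at most $s$.

**Lemma 3 (Soundness).** *$L_\ell\subseteq\mathsf{Dyck}$.*

**Complexity.** A round takes $O(r+\ell)$ operations if the sum in $Q$ is evaluated by Horner's rule. Taking $\ell=\lceil2\log(H+1)\rceil$ in Lemmas 1–3 gives the following.

**Lemma 4 (Complexity).** *Over semirings of height at most $H$, Algorithm 1 computes $[\mathsf{Dyck}]$ with $O(\log^2H/\log\log H)$ operations.*

### 3.2 From Dyck Words to RSMs

We compute the summaries $d(e,x)$ of the pairs one strongly connected component at a time, successors first.

For a module $M$, let $C_M$ be the following matrix, indexed by the reachable nodes of $M$. It contains the transition weights. For each pair $(e,x)$ already treated, it contains $d(e,x)$ at the positions $(\langle b,e\rangle,\langle b,x\rangle)$. All other entries are $\bar0$. The summary of a pair outside the recursive components is an entry of $C_M^*$. Once all pairs are treated, so is every $d(e,u)$ with $u$ reachable, and the remaining $d(e,u)$ are $\bar0$.

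Now let $\mathcal K$ be periodic, with phases as in Proposition 1. The pairs of phase $j$ belong to the module $M_j$ that contains $b_j$, and $b_j$ calls $M_{j+1}$. We use matrices indexed by the $(j,u)$ with $u$ a reachable node of $M_j$:

- $C$ is block diagonal with blocks $C_{M_j}$;
- $E_\uparrow$ has $\bar1$ from $(j,\langle b_j,e\rangle)$ to $(j+1,e)$, and $\bar0$ elsewhere;
- $E_\downarrow$ has $\bar1$ from $(j+1,x)$ to $(j,\langle b_j,x\rangle)$, and $\bar0$ elsewhere.

Give the letter $a$ the value $E_\uparrow C^*$ and the letter $\bar a$ the value $E_\downarrow C^*$. Let $\mathsf{Peak}=\{a^m\bar a^m\mid m\ge0\}$.

**Lemma 5.** *If $(e,x)\in\mathcal K$ has phase $j$, then $d(e,x)$ is the entry of $C^*\,[\mathsf{Dyck}]$ in row $(j,e)$ and column $(j,x)$. If $\mathcal K$ is linear, $\mathsf{Dyck}$ can be replaced by $\mathsf{Peak}$.*

The value of $\mathsf{Peak}$ is obtained by Smith's doubling iteration [22]. Together these steps give our upper bounds.

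**Theorem 1.** *Let $\mathcal R$ be a periodic RSM over a semiring of height at most $H$, and let $\Lambda=2+\log(H|\mathcal R|)$. The distance problem from $c_0$ can be solved with*

$$O\big(f\cdot\theta_e\cdot\theta_x\cdot\nu^3\cdot\Lambda^2/\log\Lambda\big)$$

*operations. For type 2, the factor $\Lambda^2/\log\Lambda$ improves to $\Lambda$. For type 1, it improves to $1+\log\nu$.*

*Remark 2 (Comparison with existing work).* Suppose that semiring elements are $m$-bit strings and the operations take polynomial time. Then $H<2^m$, and our algorithm runs in time $\mathrm{poly}(|\mathcal R|,m)$ on periodic machines. The bounds of [5, 20] can be exponential in $m$.

The dense benchmark family $\mathcal R_n$ of [5] has a single component, which is linear and has $p=1$. Our algorithm uses $O(n^3\log(nH))$ operations on it, against the bound $O(n^3H)$ of [5]. In general our dependence on $|\mathcal R|$ is worse than that of [5], so the gain is for large $H$. Interleaving the two algorithms achieves the smaller of the two bounds.

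*Remark 3 (Unknown height).* The algorithm need not know $H$. We can run Algorithm 1 with $\ell=2,4,8,\dots$ until its result $Y$ satisfies $Y=\bar1\oplus aY\bar aY$. This equation implies $Y\ge[\mathsf{Dyck}]$, and Lemma 3 gives the converse. Stars and $[\mathsf{Peak}]$ have analogous stopping tests.

## 4 Lower Bounds

We first treat type 2 and reduce types 3 and 4 to two fixed languages. We then prove lower bounds for these languages.

### 4.1 Reductions

The logarithmic bound holds because one operation at most doubles the length of the computations covered.

**Lemma 6.** *If $\mathcal R$ is not of type 1, then for some configuration $c$, computing $d(c_0,c)$ requires $\Omega(\log H)$ operations.*

Define

$$\mathsf{Mirror}=\{a_{i_1}\cdots a_{i_m}\bar a_{i_m}\cdots\bar a_{i_1}\mid m\ge0,\ i_1,\dots,i_m\in\{0,1\}\}.$$

To *evaluate* a language is to compute its value from the values of its letters, in the cost model above. Matrix weights let us run a finite transducer alongside an RSM and so extract these languages from it.

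**Lemma 7.** *Suppose that one of the following holds:*

1. *$\mathcal R$ has a recursive component, and $L=\mathsf{Peak}$;*
2. *$\mathcal R$ has type 3, and $L=\mathsf{Dyck}$;*
3. *$\mathcal R$ has type 4, and $L=\mathsf{Mirror}$.*

*Then there are a configuration $c$ and a constant $q$ such that an algorithm computing $d(c_0,c)$ with $T(H)$ operations yields one evaluating $L$ with $O(T(q^2H)+1)$ operations. This also holds if both algorithms may use the star.*

### 4.2 Dyck Words

Our hard words encode complete binary trees whose edges are stretched to length $s$:

$$t_0^s=a^s\bar a^s,\qquad t_{i+1}^s=a^s\,t_i^s\,t_i^s\,\bar a^s.$$

Fix $\ell\ge3$ and put $n=2^{2\ell+2}$. A *scale* is a number $s\in\{1,\ell^4,\ell^8,\dots\}$ with $s\le2^\ell$. For each scale, $t^s_\ell$ is a Dyck word of length $(2^{\ell+2}-2)s<n$.

A small circuit cannot build $t_\ell^s$ from nearly balanced pieces alone. It needs $\Omega(\ell)$ gates whose pieces have at least $s/\ell^2$ unmatched letters. Using such a gate at a smaller scale would produce a word outside $\mathsf{Dyck}$.

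**Lemma 8.** *Suppose that the language of a circuit contains $t_\ell^s$ for every scale $s$, and contains no word of length at most $2n$ outside $\mathsf{Dyck}$. Then the circuit has at least $\ell(\ell-2)/(16\log\ell)$ gates.*

With Lemmas 2 and 3, this settles a purely language-theoretic question.

**Corollary 1.** *The smallest circuit whose language agrees with $\mathsf{Dyck}$ on all words of length at most $N$ has $\Theta(\log^2N/\log\log N)$ gates.*

A single finite automaton can enforce both hypotheses of Lemma 8. Hence there is one hard input for each $H$, and neither tests nor randomness can help.

**Lemma 9.** *Evaluating $\mathsf{Dyck}$ requires $\Omega(\log^2H/\log\log H)$ operations, even over semirings of Boolean matrices.*

### 4.3 Mirror Words

Here we use a semiring that tracks one secret word of $\mathsf{Mirror}$ of length $2n$. The Boolean matrices of an automaton for this word have height $\Theta(n^2)$, which would be too large. We obtain linear height by recording the image of a word in the free group, and collapsing every sum of words with different images to a top element.

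**Lemma 10.** *Evaluating $\mathsf{Mirror}$ requires $\Omega(H)$ operations, even if the star counts as one operation.*

Theorem 1 and Lemmas 6, 7, 9 and 10 give the classification.

**Theorem 2.** *For every fixed RSM $\mathcal R$ with a start entry and independent transition weights, the black-box cost of the distance problem satisfies, as $H\to\infty$,*

$$T_{\mathcal R}(H)=\begin{cases}O(1)&\text{for type 1,}\\ \Theta(\log H)&\text{for type 2,}\\ \Theta(\log^2H/\log\log H)&\text{for type 3,}\\ \Theta(H)&\text{for type 4.}\end{cases}$$

*The lower bounds hold for a single configuration distance, and for randomized algorithms.*

## 5 Semirings with a Star Operation

Elimination methods and Newtonian analyses assume that the weight domain supplies $x^*$ [8, 17]. Let $T^*_{\mathcal R}(H)$ be defined like $T_{\mathcal R}(H)$, with the star as a further unit-cost operation. Cyclic reduction with $r=2$ then takes constantly many operations per round. Logarithmically many operations remain necessary, even for the simplest recursion.

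**Lemma 11.** *Evaluating $\mathsf{Peak}$ requires $\Omega(\log H)$ operations, even if the star counts as one operation.*

**Theorem 3.** *In the setting of Theorem 2,*

$$T^*_{\mathcal R}(H)=\begin{cases}O(1)&\text{if $\mathcal R$ has no recursive component,}\\ \Theta(\log H)&\text{if $\mathcal R$ is periodic and has a recursive component,}\\ \Theta(H)&\text{if $\mathcal R$ is not periodic.}\end{cases}$$

In particular, no variant of Newton's method that uses only sums, products, stars and tests can avoid the factor $H$ on a machine of type 4.

## 6 Related Work

**Semiring algorithms.** The closest results are the upper bounds of [5, 20]. Zhao et al. [23] evaluate grounded Datalog programs with cost linear in the height. Frisk et al. [12] give bounds for commutative $p$-stable semirings and show that they are optimal among relaxation algorithms. Our lower bounds allow arbitrary intermediate products, which is what Algorithm 1 exploits. Reps, Turetsky and Prabhu [21] handle two-sided linear recursion by adding a tensor product to the domain. Lemma 10 shows that some such extension is necessary to obtain a sublinear bound. Nevatia and Basin [18] accelerate recursion in semirings that satisfy $\bigoplus_m x^myz^m=x^*yz^*$ and further conditions.

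**Counters.** Cyclic reduction was developed for discrete Poisson equations [4] and later applied to quasi-birth-death processes [3, 16]. Etessami, Wojtczak and Yannakakis [9] relate these processes to probabilistic one-counter and recursive models. Lemma 5 is a reduction in the same spirit, and weighted one-counter matrices are studied in [7]. Our additions are the bound in terms of height, the shared value $Z$, and the matching lower bound.

**Classifications and lower bounds.** There are dichotomies for the running time of CFL reachability [15] and for the formula size of chain Datalog programs [10]. They concern a growing input graph, whereas our machine is fixed and the semiring grows. Reductions by finite transducers and the notion of an expansive grammar, which our nonlinear components mirror, are classical [2]. Exchanging subtrees of parse trees is the usual tool for lower bounds on grammar size [11]. Chistikov and Vyalyi [6] use words of complete and stretched binary trees for a different measure on Dyck words. Collapsing unequal group elements to a top element is the flat extension from universal algebra [14]. The counting in Lemma 10 is related to Nisan's use of palindromes in noncommutative complexity [19].

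## 7 Conclusion

In the black-box model with independent weights, an RSM needs the height factor exactly when it is not periodic. All other machines fall into three classes of at most polylogarithmic cost.

Three questions remain open. We do not know the optimal joint dependence on $|\mathcal R|$ and $H$ for periodic machines. The classification does not cover machines with shared or fixed weights. Finally, the semirings of Lemma 10 have finite height but infinite domain, and we do not know whether the linear bound holds for domains of size polynomial in $H$.

## References

1. R. Alur, M. Benedikt, K. Etessami, P. Godefroid, T. Reps, M. Yannakakis. Analysis of recursive state machines. *ACM TOPLAS*, 2005.
2. J. Berstel. *Transductions and Context-Free Languages*. Teubner, 1979.
3. D. Bini, B. Meini. On the solution of a nonlinear matrix equation arising in queueing problems. *SIAM J. Matrix Anal. Appl.*, 1996.
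4. B. Buzbee, G. Golub, C. Nielson. On direct methods for solving Poisson's equations. *SIAM J. Numer. Anal.*, 1970.
5. K. Chatterjee, B. Kragl, S. Mishra, A. Pavlogiannis. Faster algorithms for weighted recursive state machines. *ESOP*, 2017. arXiv:1701.04914.
6. D. Chistikov, M. Vyalyi. Re-pairing brackets. *LICS*, 2020.
7. M. Droste, W. Kuich. Weighted omega-restricted one counter automata. arXiv:1701.08703, 2017.
8. J. Esparza, S. Kiefer, M. Luttenberger. Newtonian program analysis. *J. ACM*, 2010.
9. K. Etessami, D. Wojtczak, M. Yannakakis. Quasi-birth-death processes, tree-like QBDs, probabilistic 1-counter automata, and pushdown systems. *Performance Evaluation*, 2010.
10. A. Z. Fan, P. Koutris, S. Roy. Circuits and formulas for Datalog over semirings. arXiv:2504.08914, 2025.
11. Y. Filmus. Lower bounds for context-free grammars. *Inf. Process. Lett.*, 2011.
12. S. Frisk, S. Im, P. Koutris, B. Moseley, H. Ngo, K. Pruhs, H. Zhao. Optimal convergence of iterative methods for Datalog°. arXiv:2610.04062, 2026.
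13. M. Hopkins, D. Kozen. Parikh's theorem in commutative Kleene algebra. *LICS*, 1999.
14. M. Jackson. Flat algebras and the translation of universal Horn logic to equational logic. *J. Symbolic Logic*, 2008.
15. P. Koutris, S. Deep. The fine-grained complexity of CFL reachability. *POPL*, 2023.
16. G. Latouche, V. Ramaswami. A logarithmic reduction algorithm for quasi-birth-death processes. *J. Appl. Probab.*, 1993.
17. D. Lehmann. Algebraic structures for transitive closure. *Theor. Comput. Sci.*, 1977.
18. D. Nevatia, D. Basin. Quantitative verification of infinite-state networks. arXiv:2610.11991, 2026.
19. N. Nisan. Lower bounds for non-commutative computation. *STOC*, 1991.
20. T. Reps, S. Schwoon, S. Jha, D. Melski. Weighted pushdown systems and their application to interprocedural dataflow analysis. *Sci. Comput. Program.*, 2005.
21. T. Reps, E. Turetsky, P. Prabhu. Newtonian program analysis via tensor product. *POPL*, 2016.
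22. R. A. Smith. Matrix equation $XA+BX=C$. *SIAM J. Appl. Math.*, 1968.
23. H. Zhao, S. Deep, P. Koutris, S. Roy, V. Tannen. Evaluating Datalog over semirings: a grounding-based approach. arXiv:2403.12436, 2024.

## A Proofs of Section 2

**Proof of Proposition 1.** If phases exist, the boxes along a walk are determined by its start and its length. So $\mathcal K$ is periodic.

Conversely, let $\mathcal K$ be periodic and let $p$ be the greatest common divisor of its cycle lengths. Fix $X_0\in\mathcal K$. Define the phase of $X$ as the length modulo $p$ of any walk from $X_0$ to $X$. There are closed walks at $X_0$ of every sufficiently large length divisible by $p$.

Take two edges of $\mathcal K$ that leave the same phase. By padding with such closed walks, we find walks of equal length from $X_0$ to their sources, and walks of equal length from their targets to $X_0$. The two edges then occupy the same position in two closed walks of equal length. Hence they have the same label.

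For the second claim, the reachable nodes and the pairs are computable in polynomial time [1]. For each module $M$, form the graph $G_M$ on its reachable nodes. Its edges are the transitions and the *summary edges* from $\langle b,e\rangle$ to $\langle b,x\rangle$ for the pairs $(e,x)$. The top-level calls of the computations of a pair correspond to the summary edges on walks from its entry to its exit.

Thus the nesting graph and the linearity of its components are found by reachability in the graphs $G_M$. Periodicity is tested by computing the phases above and comparing labels. Type 1 holds if and only if the nesting graph and all $G_M$ are acyclic: a cycle can be repeated, and without cycles finiteness follows by induction along the nesting graph. ∎

## B Proofs of Section 3

**Proof of Lemma 1.** Let $\mathsf{Dyck}_h$ be the set of Dyck words of depth at most $h$. Then $\mathsf{Dyck}_{h+1}=(a\,\mathsf{Dyck}_h\,\bar a)^*$. The values $[\mathsf{Dyck}_h]$ are nondecreasing, and each is a fixed function of the previous one. So $[\mathsf{Dyck}_H]=[\mathsf{Dyck}]$.

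Let $v\in\mathsf{Dyck}_H$ have length at least $(H+1)^2$. Some level occurs at least $H+2$ times. Hence $v=y\,v_1\cdots v_{H+1}\,z$, where each $v_i$ is nonempty and has displacement $0$. Put

$$\pi_j=(\bar1\oplus[v_1])\cdots(\bar1\oplus[v_j]),\qquad \pi_0=\bar1.$$

The chain $\pi_0\le\dots\le\pi_{H+1}$ has $\pi_j=\pi_{j-1}$ for some $j$. Therefore

$$[v]\le[y]\,\pi_{j-1}\,[v_{j+1}\cdots v_{H+1}z].$$

The right side is a sum over words obtained from $v$ by deleting $v_j$ and some of $v_1,\dots,v_{j-1}$. These are shorter words of $\mathsf{Dyck}_H$. By induction on length, $[v]\le[L]$ for all $v\in\mathsf{Dyck}_H$. The inequality $[L]\le[\mathsf{Dyck}]$ is immediate. ∎

**Proof of Lemma 2.** We show that after $k$ rounds, with $s=r^k$, the languages $U,V,P,Q$ contain all $s$-steps of length less than $2^\ell$ of their respective kinds. For $k=0$ the only steps are $a$ and $\bar a$. Assume the claim for $s$ and consider the next round.

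A word whose displacement is a multiple of $s$ factors uniquely into $s$-steps. Its *coarse levels* are the levels at the ends of these steps, divided by $s$. An *arch* is such a word of length less than $2^\ell$, with displacement $0$ and no negative coarse level.

*Claim.* After $t$ inner iterations, $Z$ contains every arch with coarse levels at most $h$ and fewer than $2^j$ steps, whenever $h+j\le t$.

We use induction on $t$. The empty arch is always in $Z$. Cut a nonempty arch of $m$ steps at its returns to coarse level $0$, and let $v$ be the piece containing step number $\lceil m/2\rceil$. The parts before and after $v$ are arches with fewer than $2^{j-1}$ steps. The piece $v$ is a hill, or a valley, or an ascent followed by an arch with coarse levels at most $h-1$ and a descent. All these smaller arches are in $Z$ after $t-1$ iterations. This proves the claim.

At the end of the inner loop, $Z$ therefore contains all arches with coarse levels at most $r$. Now take an $rs$-step of length less than $2^\ell$ and factor it into $s$-steps.

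- *Ascent.* The intermediate coarse levels lie in $[1,r-1]$. Cutting at the last visit to each of them shows that the word is in $(UZ)^{r-1}U$.
- *Descent.* The intermediate coarse levels lie in $[-(r-1),-1]$. Cutting at the first visit to each of them shows that the word is in $V(ZV)^{r-1}$.
- *Hill.* Either the word is a single $s$-step, and is in $P$, or its intermediate coarse levels lie in $[1,r-1]$, and it is in $UZV$.
- *Valley.* Either the word is a single $s$-step, and is in $Q$, or its least coarse level is $-m$ with $1\le m<r$. In the second case, split it at the last visit to $-m$. Cutting the first part at first visits puts it in $(VZ)^m$. Cutting the second part at last visits puts it in $U(ZU)^{m-1}\subseteq(ZU)^m$.

This completes the induction. After the last round $s\ge2^\ell$. Every Dyck word of length less than $2^\ell$ is then a product of fewer than $2^\ell$ hills, all of which are in $P$. ∎

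**Proof of Lemma 3.** After $k$ rounds, with $s=r^k$, the words in each variable satisfy the following.

| Variable | Displacement | All levels at least |
|---|---|---|
| $U$ | $s$ | $0$ |
| $V$ | $-s$ | $-s$ |
| $P$ | $0$ | $0$ |
| $Q$ | $0$ | $-s$ |

This holds for $k=0$. Consider a round. If $Z$ satisfies the condition for $Q$, then $UZV\subseteq\mathsf{Dyck}$, because the factors from $Z$ and $V$ start at level $s$. Hence $Z$ satisfies that condition throughout the inner loop, and the new $P$ consists of Dyck words.

In the new $U$, each factor from $Z$ starts at level at least $s$, so no level is negative. In the new $V$ and $Q$, each factor starts at level at least $-(r-1)s$, so all levels are at least $-rs$. The displacements are as required. Finally, $P\subseteq\mathsf{Dyck}$ implies $L_\ell\subseteq\mathsf{Dyck}$. ∎

**Proof of Lemma 5.** View $C$, $E_\uparrow$ and $E_\downarrow$ as three kinds of weighted edges. The entry in question is the sum of the weights of the paths from $(j,e)$ to $(j,x)$ whose $\uparrow$- and $\downarrow$-edges form a Dyck word.

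On such a path, if an $\uparrow$-edge leaves phase $i$, the matching $\downarrow$-edge returns to phase $i$. Both use the box $b_i$. The path is therefore a computation of $(e,x)$ in which some calls are replaced by summaries. By distributivity, its weight is at most $d(e,x)$.

Conversely, we show that the weight of every computation of a pair in $\mathcal K$ is at most the weight of such a path. We use induction on its length. Let the pair have phase $j$, and consider a top-level call.

- If the pair of the call is outside $\mathcal K$, it has already been treated. We replace the call by its summary entry in $C$.
- If it is in $\mathcal K$, it has phase $j+1$ and the call has box $b_j$. We replace the call by an $\uparrow$-edge, the path given by induction, and a $\downarrow$-edge.

If $\mathcal K$ is linear, the second case applies to at most one top-level call of each computation. The resulting pattern then lies in $\mathsf{Peak}$. ∎

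**Proof of Theorem 1.** Correctness follows from Lemmas 4 and 5 by induction over the components.

For a recursive component, the matrices have dimension at most $p\nu\le|\mathcal R|^3$. They form a semiring of height at most $H'=H|\mathcal R|^6$, and $\log H'=O(\Lambda)$. Computing $C^*$ takes $O(\Lambda)$ squarings. By Lemma 4, computing $[\mathsf{Dyck}]$ takes $O(\Lambda^2/\log\Lambda)$ matrix operations.

For a linear component, let $Y_m=\bigoplus_{i<m}a^i\bar a^i$. Since $Y_{m+1}=\bar1\oplus aY_m\bar a$, we have $Y_m=[\mathsf{Peak}]$ for $m\ge H'$. The identity $Y_{2m}=Y_m\oplus a^mY_m\bar a^m$ gives this value in $O(\Lambda)$ matrix operations.

In both circuits, all words of any one gate have the same displacement. Each matrix therefore has at most one nonzero block in each block row, and a matrix operation costs $O(p\nu^3)$. The periods of the recursive components and the number of remaining pairs add up to at most $f\theta_e\theta_x$. The final $f$ stars cost $O(f\nu^3\Lambda)$.

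For type 1, the graphs $G_M$ are acyclic, so each star needs only $\lceil\log\nu\rceil$ squarings. ∎

## C Proofs of Section 4

The operations that an algorithm performs in one run, apart from tests, form a circuit whose value is the output. Every word in the language of a circuit has a *parse tree*, whose nodes are labeled by gates. A union node has one child and a concatenation node has two. Where stars are allowed, a star node has any number of children, all labeled by its argument. The gates along a branch are distinct. Replacing a subtree by another with the same root gate gives another parse tree.

**Proof of Lemma 6.** There are a reachable entry $e$ and a node $u$ joined by infinitely many same-context computations. Let $\langle e,S\rangle$ be reachable from $c_0$, and put $c=\langle u,S\rangle$.

No two call or return moves are adjacent. So the set $I$ of the numbers of transitions in computations from $c_0$ to $c$ is infinite. It is the set of lengths of a context-free language, and hence contains an infinite arithmetic progression.

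Take the semiring of subsets of $\{0,\dots,H-1\}$, with union as sum and $A\otimes B=\{i+j\mid i\in A,\ j\in B,\ i+j<H\}$. It has height $H$. Give each transition the weight $\{1\}$. Then $d(c_0,c)=I\cap\{0,\dots,H-1\}$ contains a number $H-O(1)$. Each operation at most doubles the largest number present in any register. ∎

**Proof of Lemma 7.** *Transducers.* Let $c$ be a configuration at an exit. Consider a finite transducer with $q$ states, each of whose edges reads one move and writes at most one letter. Suppose that its outputs on the computations from $c_0$ to $c$ form exactly $L$.

Given values for the letters, let $\mu(m)$ be the $q\times q$ matrix whose entries sum the values written by the edges that read the move $m$. Give the transition $(u,u')$ the weight $\mu((u,u'))$. Multiply it on the left by $\mu(u)$ if $u$ is a return node, and on the right by $\mu(u')$ if $u'$ is a call node.

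In a computation from $c_0$ to $c$, the call moves are exactly the moves that follow transitions into call nodes. Likewise, the return moves are exactly those that precede transitions out of return nodes. So the weight of the computation is the product of the matrices of all its moves. Summing the entries of $d(c_0,c)$ from initial to final states gives $[L]$.

The matrix semiring has height at most $q^2H$. Each of its operations takes $O(q^3)$ operations on entries, and so does its star if the star of entries is available [17]. It remains to construct the transducers.

*Words from closed walks.* An edge $(e,x)\xrightarrow{b}(e',x')$ of the nesting graph provides computations from $\langle e,\varepsilon\rangle$ to $\langle e',b\rangle$ and from $\langle x',b\rangle$ to $\langle x,\varepsilon\rangle$. A computation stays valid when boxes are added below its stack. Hence a nonempty closed walk at $X=(e,x)$, with reversed box sequence $\sigma$, provides words $\alpha$ and $\beta$ with

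$$\langle e,\varepsilon\rangle\xrightarrow{\alpha}\langle e,\sigma\rangle,\qquad\langle x,\sigma\rangle\xrightarrow{\beta}\langle x,\varepsilon\rangle.$$

The unmatched returns of $\beta$ spell $\sigma$, so $\beta$ can be executed only when $\sigma$ is on top of the stack. Fix also $\eta$, $S$ and $\zeta$ with

$$c_0\xrightarrow{\eta}\langle e,S\rangle,\qquad\langle e,\varepsilon\rangle\xrightarrow{\zeta}\langle x,\varepsilon\rangle,$$

and put $c=\langle x,S\rangle$.

*Case 1.* The transducer reads $\eta\,\alpha^*\zeta\,\beta^*$, and writes $a$ for each $\alpha$ and $\bar a$ for each $\beta$. Such a word leads to $c$ exactly when the two counts agree.

*Case 2.* Some $X$ in a periodic component has a computation with two top-level calls whose pairs lie in that component. Let them have boxes $b,b'$ and pairs $(e_1,x_1),(e_2,x_2)$, in this order. The part between them leads from $\langle x_1,b\rangle$ to $\langle e_2,b'\rangle$.

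Extend the two corresponding edges to closed walks at $X$, and repeat these until they have equal length. By periodicity they yield the same $\sigma$. The first walk, without its first edge, provides a computation from $\langle x,\sigma\rangle$ to $\langle x_1,b\rangle$. The second similarly provides one from $\langle e_2,b'\rangle$ to $\langle e,\sigma\rangle$. Joining the three computations gives a word $\gamma$ with

$$\langle x,\sigma\rangle\xrightarrow{\gamma}\langle e,\sigma\rangle.$$

Take $\alpha,\beta$ from either walk and let $k=|S|+2$. The transducer reads

$$\eta\,\alpha\,\{\alpha^k,\ \zeta\beta^k\gamma\}^*\,\zeta\beta,$$

and writes $a$ for the block $\alpha^k$ and $\bar a$ for the block $\zeta\beta^k\gamma$.

The prefix $\eta\alpha$ leads to $\langle e,\sigma^{kj+1}S\rangle$ with $j=0$. The first block increases $j$ by one. The second decreases it by one if $j\ge1$. It cannot be executed if $j=0$, since $k|\sigma|>|\sigma|+|S|$. The suffix $\zeta\beta$ reaches $c$ exactly when $j=0$. The outputs thus form $\mathsf{Dyck}$.

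*Case 3.* Some $X$ has two closed walks of equal length with $\sigma_0\ne\sigma_1$. Let $\alpha_i,\beta_i$ be their words. The transducer reads $\eta\{\alpha_0,\alpha_1\}^*\zeta\{\beta_0,\beta_1\}^*$, and writes $a_i$ for $\alpha_i$ and $\bar a_i$ for $\beta_i$.

After $\eta\alpha_{i_1}\cdots\alpha_{i_m}\zeta$, the stack is $\sigma_{i_m}\cdots\sigma_{i_1}S$. Reaching $c$ takes exactly $m$ further blocks, and they must be $\beta_{i_m},\dots,\beta_{i_1}$. The outputs thus form $\mathsf{Mirror}$. ∎

**Proof of Lemma 8.** We may assume that the circuit has at most $\ell^2$ gates. If a word has initial level $\lambda$, final level $\lambda'$ and least level $m$, its *skew* is $(\lambda-m)+(\lambda'-m)$. Shifting all levels leaves the skew unchanged.

For each scale $s$, fix a parse tree of $t^s_\ell$. Call a node of this tree *skewed* if the factor that it spans has skew at least $s/\ell^2$.

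*Step 1: for each scale, at least $(\ell-2)/4$ distinct gates label skewed nodes.*

Mark the last letter $a$ in each of the $2^\ell$ copies of $t_0^s$. Follow a branch from the root, always moving to a child that spans at least half of the marks of its parent. The branch ends in a leaf with one mark. It has at most $\ell^2$ nodes.

Measure levels within $t^s_\ell$. For $0\le i\le\ell$, each copy of $t^s_{\ell-i}$ starts and ends at level $is$ and contains $2^{\ell-i}$ marks. The positions of level above $is$ are exactly the interior positions of these copies.

Consider consecutive nodes $v_1,\dots,v_k$ of the branch, none of them skewed. Let $m$ be the least level spanned by $v_1$, and let $h=\lceil m/s\rceil$.

- *The node $v_1$ spans at most $2^{\ell-h+1}$ marks.* This is trivial for $h=0$. For $h\ge1$, all its levels exceed $(h-1)s$, so it lies within one copy of $t^s_{\ell-h+1}$.
- *Both endpoints of $v_k$ have level below $(h+1)s$.* Both endpoints of $v_1$ have level below $m+s/\ell^2$. Consecutive nodes share an endpoint, and the two endpoint levels of each $v_i$ differ by less than $s/\ell^2$. By induction, both endpoints of $v_k$ have level below $m+ks/\ell^2\le(h+1)s$.
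- *The node $v_k$ spans at least $2^{\ell-h-1}$ marks.* It spans at least one mark, which suffices for $h\ge\ell$. For $h<\ell$, that mark lies in a copy of $t^s_{\ell-h-1}$, all of whose levels are at least $(h+1)s$. This copy contains neither endpoint of $v_k$, so $v_k$ spans all of it.

Along such a run, the number of marks therefore drops by a factor of at most $4$.

Let the branch have $g$ skewed nodes. There are at most $g+1$ maximal runs of other nodes. At most $2g$ edges of the branch touch a skewed node, and each loses a factor of at most $2$. Hence $2^\ell\le4^{g+1}\cdot2^{2g}$, that is, $g\ge(\ell-2)/4$.

*Step 2: no gate labels skewed nodes for two scales $s<s'$.*

Suppose that a gate does. Let $v'$ be the factor spanned by its skewed node at scale $s'$. Write $t^s_\ell=yvz$, where $v$ is spanned by its node at scale $s$. Exchanging subtrees shows that $yv'z$ is in the language. It has length at most $2n$, so it is a Dyck word.

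In this word, $v'$ starts at the displacement of $y$ and ends at minus the displacement of $z$. Both are levels of $t^s_\ell$, so they are at most $(\ell+1)s$. No level is negative. The skew of $v'$ is therefore at most

$$2(\ell+1)s<\ell^2s\le s'/\ell^2,$$

a contradiction.

There are more than $\ell/(4\log\ell)$ scales, so the two steps give the bound. ∎

**Proof of Lemma 9.** Form the disjoint union of the following automata.

- For each scale $s$, a path that spells $t^s_\ell$.
- A counter with states $0,\dots,2n$ and a sink. The letter $a$ increments and is undefined at $2n$. The letter $\bar a$ decrements and leads from $0$ to the sink. Both letters loop at the sink.

Give each letter its Boolean transition matrix. There are $2^{O(\ell)}$ states, so the matrix semiring has height $2^{O(\ell)}$. For large $H$, we can thus choose $\ell=\Omega(\log H)$ with height at most $H$.

Let $L$ be the language of the circuit of any correct run, so that $[L]=[\mathsf{Dyck}]$. The entry that joins the two ends of the path for $s$ shows that $t^s_\ell\in L$.

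No Dyck word leads from counter state $0$ to a different state. Every other word of length at most $2n$ does. So $L$ contains no such word, and Lemma 8 applies. ∎

**Proof of Lemma 10.** *The semirings.* Let $\tau$ be the homomorphism from words to the free group on $a_0,a_1$ that sends $\bar a_i$ to $a_i^{-1}$. For $\xi\in\{0,1\}^n$, let

$$W_\xi=a_{\xi_1}\cdots a_{\xi_n}\bar a_{\xi_n}\cdots\bar a_{\xi_1},$$

and let $F_\xi$ be the set of its factors, including $\varepsilon$. Call a language $L$ *mixed* if $|\tau(L)|\ge2$. Put $L\equiv L'$ if both are mixed, or if $\tau(L)=\tau(L')$ and $L\cap F_\xi=L'\cap F_\xi$.

This equivalence respects arbitrary unions and concatenation. Indeed, a union with a mixed language is mixed, and so is a product of a mixed language and a nonempty one. Also, $LL'\cap F_\xi$ depends only on $L\cap F_\xi$ and $L'\cap F_\xi$. The classes therefore form an idempotent semiring $D_\xi$. Give each letter its own class as value. The value of any language is then its class.

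The empty language is the least element of $D_\xi$, and the mixed class is the greatest. All other members of a chain have the same image $\{g\}$, and contain strictly increasing subsets of $F_\xi\cap\tau^{-1}(g)$.

The element $g$ determines the displacement of a word, where each $a_i$ counts $+1$ and each $\bar a_i$ counts $-1$. The word $W_\xi$ visits each level at most twice. So at most two factors with image $g$ start at each of its $2n+1$ positions. Hence $D_\xi$ has height at most $4n+4$.

A circuit with language $L$ that outputs $[\mathsf{Mirror}]$ in $D_\xi$ satisfies

$$\tau(L)=\{1\}\quad\text{and}\quad W_\xi\in L.\tag{2}$$

*One circuit serves few secrets.* Consider a circuit with at most $T$ operations and $\tau(L)=\{1\}$. If a gate occurs in a parse tree, all its words have the same image under $\tau$, by exchange of subtrees and cancellation. For a star gate this image is $1$, since the gate contains $\varepsilon$. The words of its argument then have image $1$ too.

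In a parse tree of $W_\xi$, follow the branch to the $n$-th letter. It traces a path in the circuit from the output to an input, and there are at most $2^T$ such paths. We claim that the path determines $\xi$.

Every subtree to the left of the branch yields a word over $\{a_0,a_1\}$, and $\tau$ is injective on these words. At a concatenation node, the word of a left sibling is therefore determined by its gate. At a star node, all left siblings yield $\varepsilon$. The last gate of the path gives the $n$-th letter. This proves the claim. So (2) holds for at most $2^T$ strings $\xi$.

*Counting.* Let $n=\lfloor(H-4)/4\rfloor$, and take an algorithm that uses at most $T$ operations. By averaging, fix its random choices so that it is correct on $D_\xi$ for at least half of all $\xi$. Its run now depends only on the outcomes of at most $T$ tests, so it produces at most $2^T$ different circuits. Each is correct for at most $2^T$ strings. Hence $4^T\ge2^{n-1}$, and $T\ge(n-1)/2=\Omega(H)$. ∎

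## D Proofs of Section 5

**Proof of Lemma 11.** Use the semiring $D_\xi$ with $\xi=0^n$ and $n=\lfloor(H-4)/4\rfloor$, and identify $a,\bar a$ with $a_0,\bar a_0$. A circuit that outputs $[\mathsf{Peak}]$ again satisfies (2).

Take a parse tree of $a^n\bar a^n$. As in the proof of Lemma 10, each child of a star node spans a factor of displacement $0$. Every nonempty factor of this kind contains the two middle letters. So a star node has at most one child that spans a nonempty factor.

Each node therefore spans at most twice as many letters as its largest child. With $T$ operations this gives $2^T\ge2n$. ∎

**Proof of Theorem 3.** The lower bounds follow from Lemmas 7, 10 and 11. The upper bound $O(H)$ is that of [5].

The star of a matrix of fixed dimension takes $O(1)$ operations [17]. So the procedure of Section 3.2 takes $O(1)$ operations when there is no recursive component.

For a periodic component, run Algorithm 1 with $r=2$, and replace the inner loop by $Z:=(P\oplus Q)^*$. For $r=2$, every arch used in the four cases of the proof of Lemma 2 consists of hills and valleys only, and so lies in $Z$. The words of $Z$ still have displacement $0$ and levels at least $-s$, so the proof of Lemma 3 also applies. There are $\ell=O(\log H)$ rounds of $O(1)$ operations each, followed by $\ell$ squarings. ∎
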